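\documentclass[reqno,12pt]{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}

\begin{document}

\title[A short proof of Krylov's estimates]
{A short proof of Krylov's a priori estimates
for difference Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Krylov's estimate of first-order differences
for possibly degenerate difference Bellman equations with monotone
linear parts, Lipschitz data, Lipschitz square roots of the leading
coefficients, and a large discount rate. It rests on one elementary
lemma about a sum of exponentials. The lemma also handles uniformly
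nondegenerate quasilinear equations under a smallness condition and,
for weakly nondegenerate equations whose data have bounded second
differences, second-order differences on any symmetric stencil.
\end{abstract}

\maketitle

\section{Introduction}

This article offers a short route to the a priori estimates obtained by
N.V.~Krylov in \cite{Kr07} for parabolic finite-difference Bellman
equations. Our main object is Theorem 2.5 of \cite{Kr07} (we use the
numbering of the arXiv version). It bounds the first-order differences
of a solution in an arbitrary direction, uniformly in the mesh sizes.
The equation may degenerate, and its free term may depend on the
solution and its differences. The hypotheses are monotonicity of the
linear parts, Lipschitz conditions on the square roots of the leading
coefficients and on the other data, and a large discount rate.
We prove this theorem in full.

Such estimates are what one needs to obtain rates of convergence by
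the method of \cite{Kr97}. For Bellman equations with variable leading
coefficients, a Lipschitz estimate was proved in Theorem 5.2 of
\cite{Kr05}, where it gave the rate $h^{1/2}$. Gy\"ongy and
\v{S}i\v{s}ka \cite{GS} adapted that argument to normalized equations,
and \cite{Kr07} replaced it with an easier and more general one.
Linear equations are treated in \cite{DK} and \cite{GK}. Interior
estimates for uniformly elliptic Bellman equations were later proved
in \cite{Kr12} and \cite{Kr13} and applied in \cite{Kr14}.

The underlying method is Bernstein's: one examines a maximum point of a
function $V$ of the differences $v_i$ of the solution. Here $V$ has two
tasks. It should be monotone in each $v_i$, since differencing a Bellman
equation yields only inequalities. It should also be uniformly convex,
in order to absorb the terms produced by the variable coefficients.
The classical choice $\sum v_i^2$ lacks the first property, and the
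function $\sum (v_i^-)^2$ of \cite{Kr05} lacks the second.
In \cite{Kr07} the function
$$
\Big[\Big(\sum\gamma_iv_i\Big)^-\Big]^2+\mu\sum v_i^2
$$
is maximized over the mesh and over the parameters $\gamma_i$.
One then has to handle negative parts, to show that the first term
dominates at the maximum point, and to deduce that an operator built
from the solution respects the maximum principle there
(Lemmas 3.2 and 4.2--4.4 of \cite{Kr07}).

Our observation is that
$$
V=\sum e^{-v_i/s},
$$
with $s$ a fixed fraction of the unknown number $\max|v_i|$, has both
properties outright. The parameters, the negative parts, and the four
lemmas are then unnecessary. The whole proof is
Lemma \ref{lem:main} followed by the product rule, and occupies
Sections \ref{sec:tools} and \ref{sec:first}.

Sections \ref{sec:quasi}--\ref{sec:const} are not needed for the main
theorem. They derive from the same lemma versions of the other three
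basic estimates of \cite{Kr07}. One concerns uniformly nondegenerate
quasilinear equations under a smallness condition. The other two bound
second-order differences for weakly nondegenerate equations whose data
have bounded second differences. For mixed differences we use an
operator supported on a triangle and its center. This replaces
Sections 6 and 7 of \cite{Kr07} and removes the structural condition on
the stencil imposed there. Section \ref{sec:comments} records exactly
how the statements compare.

Several ingredients are taken from \cite{Kr05} and \cite{Kr07}: the
weight $\xi$, the differencing of the equation with a frozen control,
the reflection that converts one-sided bounds into two-sided ones,
the inclusion of lower-order terms in $V$, and the idea of
Lemma \ref{lem:pure}. A sum of exponentials is a standard substitute
for a maximum, and convexity is a classical tool in maximum principles
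for systems (see \cite{We}). No result of these papers is used without
proof.

\section{Setting and main results}\label{sec:setting}

Fix integers $d,d_1\ge1$, a nonempty set $A$, and constants
$$
T,\tau>0,\quad 0<\eta\le h,\quad \delta\in(0,1],\quad
K_0,K_1,K_2,K_3\ge0,\quad m\in\bR .
$$
The index $k$ always runs through $\pm1,\dots,\pm d_1$. We are given
vectors $\ell_k,l\in\bR^d$ of length at most $K_0$, bounded real functions
$r^\alpha(t)$, $a^\alpha_k(t,x)$, $b^\alpha_k(t,x)$, $c^\alpha(t,x)$,
and a real function $f^\alpha(p,\psi,t,x)$. Here $\alpha\in A$,
$t,\psi\in\bR$, $x\in\bR^d$, and $p=(p_k)\in\bR^{2d_1}$.
Write $a^\pm=\max(\pm a,0)$, $t'=(t+\tau)\wedge T$, and
$$
\delta^T_\tau u(t,x)=\frac{u(t',x)-u(t,x)}{\tau},\qquad
\delta_{s,y}u(t,x)=\frac{u(t,x+sy)-u(t,x)}{s},
$$
$$
\Delta_{s,y}=s^{-1}(\delta_{s,y}+\delta_{s,-y}),\qquad
\delta_k=\delta_{h,\ell_k},\qquad \Delta_k=\Delta_{h,\ell_k}.
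$$
The equation is
\begin{equation}\label{eq}
\sup_{\alpha\in A}\Big[r^\alpha\delta^T_\tau u
+\sum_k(a^\alpha_k\Delta_ku+b^\alpha_k\delta_ku)
-c^\alpha u+g^\alpha\Big]=0,
\end{equation}
where $g^\alpha(t,x)=f^\alpha((\delta_ku(t,x))_k,u(t,x),t,x)$.

Let $\Lambda_0$ be the set of the vectors $h\ell_k$, and let
$\Lambda=\Lambda_0\cup\{\pm\eta l\}$. The mesh $\bar\cM_T$ is the product
of $\{(j\tau)\wedge T:j=0,1,\dots\}$ and the additive group generated by
$\Lambda$. Take a finite set $Q\subset\bar\cM_T\cap\{t<T\}$ with
$Q|_0:=Q\cap\{t=0\}\ne\emptyset$, and put
$$
\bar Q=Q\cup\{(T,x):(t,x)\in Q,\ t'=T\},
$$
$$
Q^o_1=\{(t,x)\in Q:(t',x)\in\bar Q,\ (t,x+\Lambda)\subset Q\},
\qquad \partial_1Q=\bar Q\setminus Q^o_1 .
$$
Define $Q^o_2$ and $\partial_2Q$ in the same way, with
$\Lambda_0\cup(\Lambda_0+\Lambda_0)$ in place of $\Lambda$.
Throughout, $u$ is a function on $\bar\cM_T$ that solves \eqref{eq}
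in $Q$.

Finally, let $\xi(t)=e^{mt}$ for $t<T$ and
$\xi(T)=e^{m\tau\lceil T/\tau\rceil}$, and set
$$
\xi_{(-)}=\xi\wedge1,\qquad
\hat c^\alpha=c^\alpha+r^\alpha\frac{1-e^{-m\tau}}{\tau},\qquad
\lambda=\inf_{\alpha,t,x}\hat c^\alpha .
$$
We call $\lambda$ the discount rate.

\begin{assumption}\label{as:basic}
We have $\ell_{-k}=-\ell_k$, $r^\alpha\ge0$, and
$a^\alpha_{-k}=a^\alpha_k\ge h(b^\alpha_k)^-$. The functions
$b^\alpha_k$ and $c^\alpha$ are Lipschitz in $x$ with constants $K_0$
and $K_3$, respectively.
\end{assumption}

\begin{assumption}\label{as:a}
For all values of the arguments,
$$
|a^\alpha_k(t,y)-a^\alpha_k(t,x)|\le
K_0|y-x|\Big(\sqrt{a^\alpha_k(t,x)}+|y-x|\Big).
$$
\end{assumption}

\begin{assumption}\label{as:f}
For all values of the arguments,
\begin{multline*}
|f^\alpha(q,\phi,t,y)-f^\alpha(p,\psi,t,x)|\\
\le K_0\sum_k\sqrt{a^\alpha_k(t,x)}\,|q_k-p_k|
+K_0|\phi-\psi|+K_3|y-x|.
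\end{multline*}
\end{assumption}

Here is the main theorem, which is Theorem 2.5 of \cite{Kr07}.

\begin{theorem}\label{th:first}
Let Assumptions \ref{as:basic}--\ref{as:f} hold. There exist
$N=N(d_1,K_0)$ and $N^*=N^*(d_1,K_3)$ such that, whenever
$\lambda\ge N$, we have on $Q|_0$
\begin{multline}\label{est:first}
|\delta_{\eta,l}u|\le N^*e^{m^+(T+\tau)}
\Big[1+\max_{\bar Q}|\xi_{(-)}u|\\
+\max_{k,\partial_1Q}\big(|\xi_{(-)}\delta_ku|
+|\xi_{(-)}\delta_{\eta,l}u|\big)\Big].
\end{multline}
One can take $N^*=4d_1+4+K_3$.
\end{theorem}

The next result corresponds to Theorem 2.9 of \cite{Kr07}.

\begin{assumption}\label{as:quasi}
We have $b^\alpha_k=0$ and $c^\alpha\ge-K_3$. The coefficients
$a^\alpha_k=a^\alpha_k(\psi,t,x)\ge\delta$ are evaluated in \eqref{eq}
at $\psi=u(t,x)$. They are Lipschitz in $x$ with constant $K_3$ and in
$\psi$ with a constant $\omega>0$. The function $f^\alpha$ is continuous
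in $(p,\psi,x)$. On the set $\{|\psi|\le K_1\}$ we have
$|f^\alpha|\le\omega|p|^2+K_3$ whenever $|p|\ge K_2$, and the generalized
gradients satisfy almost everywhere
$$
|D_pf^\alpha|\le\omega|p|+K_3,\quad
|D_\psi f^\alpha|\le\omega|p|^2+K_3,\quad
|D_xf^\alpha|\le\omega|p|^3+K_3 .
$$
\end{assumption}

\begin{theorem}\label{th:quasi}
Let Assumptions \ref{as:basic} and \ref{as:quasi} hold, and let
$|u|\le K_1$ on $\bar Q$ and $\max_k|\delta_ku|\le K_3$ on
$\partial_1Q$. There exists $C=C(d_1,K_0)$ such that, if
$CK_1(1+K_1)\omega\le\delta$, then
$$
\max_{k,\bar Q}|\delta_ku|\le N(d_1,\delta,K_0,K_1,K_2,K_3).
$$
\end{theorem}

The last two results correspond to Theorems 2.12 and 2.14 of
\cite{Kr07}.

\begin{assumption}\label{as:second}
The function $f^\alpha$ depends only on $(t,x)$, and
$$
\delta\le\sup_\alpha a^\alpha_k\le K_0,\qquad
r^\alpha,|b^\alpha_k|,|c^\alpha|,|f^\alpha|\le K_3 .
$$
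For $D,D'\in\{\delta_{\pm1},\dots,\delta_{\pm d_1},\delta_{\eta,\pm l}\}$
and $\phi=b^\alpha_k,c^\alpha,f^\alpha$,
$$
|DD'\phi|\le K_3,\qquad |Df^\alpha|\le K_3,\qquad
|DD'a^\alpha_k|\le K_0+K_3\sqrt{a^\alpha_k}.
$$
\end{assumption}

Set
$$
B=1+\max_{\bar Q}|\xi_{(-)}u|+\max_{k,\bar Q}|\xi_{(-)}\delta_ku|
+\max_Q(\xi_{(-)}\delta^T_\tau u)^- .
$$

\begin{theorem}\label{th:second}
Let Assumptions \ref{as:basic}, \ref{as:a}, and \ref{as:second} hold.
There exist $N=N(\delta,d_1,K_0)$ and $N^*=N^*(\delta,d_1,K_0,K_3)$ such
that, whenever $\lambda\ge N$,
\begin{equation}\label{est:second}
\max_{i,j,Q|_0}|\delta_i\delta_ju|\le N^*e^{m^+(T+\tau)}
\Big[B+\max_{i,j,\partial_2Q}|\xi_{(-)}\delta_i\delta_ju|\Big],
\end{equation}
where $i,j$ run through $\pm1,\dots,\pm d_1$.
\end{theorem}

\begin{theorem}\label{th:const}
Let Assumptions \ref{as:basic} and \ref{as:second} hold, and let
$\lambda>0$. Suppose that the $a^\alpha_k$ do not depend on $x$ and that
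$|Db^\alpha_k|\le K_3\sqrt{a^\alpha_k}$ for every $D$ listed in
Assumption \ref{as:second}. Then on $Q|_0$
$$
|\Delta_ku|\le N^*e^{m^+(T+\tau)}B_0,\qquad
(\Delta_{\eta,l}u)^-\le N^*e^{m^+(T+\tau)}B_1,
$$
where $N^*=N^*(\lambda,\delta,d_1,K_0,K_3)$ and
\begin{align*}
B_0&=B+\max_{k,\partial_1Q}|\xi_{(-)}\Delta_ku|,\\
B_1&=B_0+\max_{\pm,\bar Q}|\xi_{(-)}\delta_{\eta,\pm l}u|
+\max_{\partial_1Q}|\xi_{(-)}\Delta_{\eta,l}u| .
\end{align*}
\end{theorem}

\section{Two technical tools}\label{sec:tools}

Only Assumption \ref{as:basic} is used in this section. Put $v=\xi u$,
$v_k=\delta_kv$, and
$$
\cL^\alpha=e^{-m\tau}r^\alpha\delta^T_\tau
+\sum_k(a^\alpha_k\Delta_k+b^\alpha_k\delta_k).
$$
At mesh points $\xi\le e^{m^+(T+\tau)}\xi_{(-)}$, and
$\xi(t')=e^{m\tau}\xi(t)$ if $t<T$. Hence \eqref{eq}, multiplied by
$\xi$, becomes
\begin{equation}\label{G}
\sup_\alpha G^\alpha=0\quad\text{in }Q,\qquad
G^\alpha:=(\cL^\alpha-\hat c^\alpha)v+\xi g^\alpha .
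\end{equation}
Since $h\Delta_k=\delta_k+\delta_{-k}$ and $a^\alpha_{-k}=a^\alpha_k$,
we also have
\begin{equation}\label{L}
\cL^\alpha=e^{-m\tau}r^\alpha\delta^T_\tau
+h^{-1}\sum_k(2a^\alpha_k+hb^\alpha_k)\delta_k,\qquad
2a^\alpha_k+hb^\alpha_k\ge a^\alpha_k\ge0 .
\end{equation}
We omit $\alpha$ once it has been fixed.

The first tool is a maximum principle for several functions at once,
which gains a gradient term.

\begin{lemma}\label{lem:main}
Let $Q^o$ be $Q^o_1$ or $Q^o_2$, and let $w=(w_1,\dots,w_n)$ be a
function on $\bar Q$ with $M:=\max_{i,\bar Q}w_i>0$. Suppose that, for a
constant $K\ge0$ and all $i$,
$$
w_i\ge-KM\quad\text{on }\bar Q,\qquad
w_i\le M/(n+1)\quad\text{on }\bar Q\setminus Q^o .
$$
Then there is a point $z\in Q^o$ at which $\max_iw_i>M/(n+1)$ and, for
all $\alpha\in A$ and all numbers $\kappa\ge0$,
\begin{equation}\label{key}
\kappa M+\frac{\Gamma^2}{M}\le N\max_i(\kappa-\cL^\alpha)w_i,\qquad
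\Gamma:=\Big(\sum_{i,k}a^\alpha_k(\delta_kw_i)^2\Big)^{1/2},
\end{equation}
where $N=N(n,K)$. In particular, if for some $\alpha$ and $\theta\ge0$
\begin{equation}\label{crit}
(\hat c^\alpha-\cL^\alpha)w_i\le\theta(\Gamma+M)
\quad\text{at $z$ for all $i$},
\end{equation}
then $\lambda\le N\theta+N^2\theta^2$.
\end{lemma}

\begin{proof}
By homogeneity we may assume that $M=n+1$. Let $z$ maximize
$V=\sum_ie^{w_i}$ over $\bar Q$. Then $V(z)\ge e^{n+1}\ge(n+1)e$.
Thus some $w_i(z)$ exceeds $1$, and so $z\in Q^o$.

For $s,\sigma\ge-KM$, Taylor's formula gives
$$
e^\sigma-e^s\ge e^s(\sigma-s)+\mu(\sigma-s)^2,\qquad \mu:=e^{-KM}/2 .
$$
Applying this to each difference in \eqref{L}, we find that at $z$
$$
0\ge\cL V\ge\sum_ie^{w_i}\cL w_i+\mu\Gamma^2 .
$$
Moreover $se^s\ge e^s-1$, so that $\sum_iw_ie^{w_i}\ge V-n\ge M$ at $z$.
Therefore
$$
0\le\kappa M+\mu\Gamma^2\le\sum_ie^{w_i}(\kappa-\cL)w_i
\le V\max_i(\kappa-\cL)w_i .
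$$
As $V\le ne^{n+1}$, this proves \eqref{key}. For the last assertion we
may assume that $\lambda\ge0$. Take $\kappa=\hat c(z)\ge\lambda$ and use
$N\theta\Gamma\le\Gamma^2/M+N^2\theta^2M$.
\end{proof}

\begin{remark}\label{rem:part}
The bound $w_i\ge-KM$ served only to produce the term with $\mu$.
If it is known for just some of the components, the lemma remains true
with $\Gamma$ formed from those components.
\end{remark}

The second tool is the differenced equation. For a difference operator
$P$ in $x$ with constant coefficients, set $E(P)=PG-(\cL-\hat c)Pv$.
This expression is linear in $P$, and
\begin{equation}\label{diff}
(\hat c-\cL)(-Pv)=PG-E(P).
\end{equation}
Let $D=\delta_{s,y}$ with $sy\in\Lambda$, and let $S=1+sD$ be the shift
by $sy$. The product rule $D(\phi\psi)=\phi D\psi+(D\phi)S\psi$ gives
\begin{equation}\label{E}
E(D)=\sum_k\big[(Da_k)S\Delta_kv+(Db_k)Sv_k\big]-(Dc)Sv+\xi Dg .
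\end{equation}
Since $\Delta_k=-\delta_k\delta_{-k}=h^{-1}(\delta_k+\delta_{-k})$,
we have here
\begin{equation}\label{SD}
S\Delta_kv=-\delta_kv_{-k}+(s/h)(\delta_k+\delta_{-k})Dv .
\end{equation}

\section{Proof of Theorem \ref{th:first}}\label{sec:first}

In this section $\delta_0=\delta_{\eta,l}$, the index $i$ takes the
$n=2d_1+1$ values $0,\pm1,\dots,\pm d_1$, and $v_i=\delta_iv$.
By $S_i$ we denote the shift corresponding to $\delta_i$, and by $N$
constants depending only on $d_1$ and $K_0$. Write the right-hand side
of \eqref{est:first} as $N^*R$, where $N^*=2(n+1)+K_3$. Then
$$
\xi,|v|\le R\quad\text{on }\bar Q,\qquad
|v_i|\le R\quad\text{on }\partial_1Q .
$$
Since $u=v$ for $t=0$, it is enough to show that
$$
M_1:=\max_{i,\bar Q}|v_i|>N^*R\qquad\text{implies}\qquad\lambda\le N .
$$

\emph{The choice of $w$.}
The value $M_1$ is attained in $Q^o_1$. If $v_k(t,x)=M_1$ there, then
$v_{-k}=-M_1$ at the point $(t,x+h\ell_k)$ of $Q$. So one of two cases
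occurs.

(a) Some $v_i$ takes the value $-M_1$ on $\bar Q$. Then put
$P_i=\delta_i$ for all $i$.

(b) Otherwise $v_0$ takes the value $M_1$ on $\bar Q$. Then put
$$
P_0=-\delta_0=\frac{1-S_0}{\eta},\qquad
P_k=\delta_k-\frac{\eta}{h}\delta_0=\frac{S_k-S_0}{h}.
$$

In both cases let $w_i=-P_iv$ and $M=\max_{i,\bar Q}w_i$. Then
$M\ge M_1$. Because $\eta\le h$, we have $|w_i|\le2M$ on $\bar Q$ and
$w_i\le2R\le M/(n+1)$ on $\partial_1Q$. Lemma \ref{lem:main} with $K=2$
supplies a point $z=(t,x)\in Q^o_1$, at which everything below is
evaluated.

\emph{The choice of $\alpha$.}
By \eqref{G}, every $G^\alpha$ is nonpositive at $z$ and on
$(t,x+\Lambda)$. Choose $\alpha$ so that $G^\alpha\ge-\eta M$ at $z$ in
case (a), and at $(t,x+\eta l)$ in case (b). Then $P_iG\le M$ for all $i$.

\emph{The estimate of $E$.}
Each $v_i$ is a combination of at most two components of $w$, with
coefficients in $[-1,1]$. Also $h|\delta_kv_i|\le2M$ and $a_{-k}=a_k$.
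Hence
\begin{equation}\label{good}
(\sqrt{a_k}+h)|\delta_{\pm k}v_i|\le2(\Gamma+M)\quad\text{for all }i,k .
\end{equation}
Assumptions \ref{as:basic}--\ref{as:f} give
$$
|\delta_ia_k|\le N(\sqrt{a_k}+h),\qquad |\delta_ib_k|\le N,\qquad
|\delta_ic|\le NK_3,
$$
$$
|\xi\delta_ig|\le N\Big(\sum_k\sqrt{a_k}\,|\delta_kv_i|+|v_i|+K_3\xi\Big).
$$
Insert these bounds into \eqref{E}, and use \eqref{SD}, \eqref{good},
and $K_3R\le M$. The result is $|E(\delta_i)|\le N(\Gamma+M)$.
By linearity the same holds for $E(P_i)$, so that by \eqref{diff}
$$
(\hat c-\cL)w_i=P_iG-E(P_i)\le N(\Gamma+M).
$$
This is \eqref{crit} with $\theta=N$, and Lemma \ref{lem:main} yields
$\lambda\le N$. \qed

\section{Proof of Theorem \ref{th:quasi}}\label{sec:quasi}

Here $C$ denotes constants depending only on $d_1,K_0$, while $N$ may
also depend on $\delta,K_1,K_2,K_3$. Take $m=0$, so that $v=u$ and
$\hat c=c$, and regard $a^\alpha_k(u(t,x),t,x)$ as functions of $(t,x)$.
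Let $n=2d_1+1$ and $M=\max_{k,\bar Q}|v_k|$. We may assume that
$M>(n+1)(1+K_2+K_3)$. Then $M$ is attained in $Q^o_1$; in particular
$K_1>0$. Put
$$
w_k=-v_k,\qquad w_0=\frac{Mu}{(n+1)K_1}.
$$
The reflection used in Section \ref{sec:first} shows that some $w_k$
takes the value $M$, and $|w_0|\le M/(n+1)$ on $\bar Q$.
Lemma \ref{lem:main} with $K=1$ therefore gives a point $z\in Q^o_1$ at
which $\max_k|v_k|>M/(n+1)\ge K_2$. We work at $z$ and write
$H=\max_{j,k}|\delta_jv_k|$, where $j$ has the same range as $k$.
For every $\alpha$,
$$
|g^\alpha|\le C\omega M^2+K_3,\qquad
\Gamma^2\ge\delta\big(H^2+(n+1)^{-4}K_1^{-2}M^4\big).
$$

Choose $\alpha$ with $G^\alpha(z)\ge-(h\wedge1)$, so that
$\delta_kG\le1$, and let $\kappa=c^+(z)$. Since
$(\kappa-\cL)u=c^-u+g-G$ and $c^-\le K_3$,
$$
(\kappa-\cL)w_0\le C\omega K_1^{-1}M^3+NM .
$$
Next, $|\delta_ka_j|\le\omega M+K_0K_3$, and \eqref{SD} with $D=\delta_j$
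is at most $3H$ in absolute value. The bounds on the gradients of $f$ on
the convex set $\{|p|\le\sqrt{2d_1}M,\ |\psi|\le K_1\}$ give
$$
|\delta_kg|\le C(\omega M+K_3)H+C\omega M^3+NM .
$$
By \eqref{E}, an expression of the same form bounds
$$
(\kappa-\cL)w_k=c^-w_k+\delta_kG-E(\delta_k)
$$
from above. Now \eqref{key} yields
$$
\delta\Big(\frac{H^2}{M}+\frac{M^3}{K_1^2}\Big)\le
C(\omega M+K_3)H+C\omega(1+K_1^{-1})M^3+NM .
$$
The first term on the right is at most
$\delta H^2/M+C\delta^{-1}\omega^2M^3+NM$. With
$\varepsilon=K_1(1+K_1)\omega/\delta$ we obtain
$$
M^2\le C_1(\varepsilon+\varepsilon^2)M^2+N,\qquad C_1=C_1(d_1,K_0)\ge1 .
$$
If $4C_1\varepsilon\le1$, then $M^2\le2N$. \qed

\section{Proof of Theorem \ref{th:second}}\label{sec:second}

In this section $i,j$ run through $\pm1,\dots,\pm d_1$,
$v_{ij}=\delta_i\delta_jv$, and $N,N^*$ denote constants with the
dependence stated in the theorem. We first note that the equation turns
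lower bounds on pure second differences into upper bounds.

\begin{lemma}\label{lem:pure}
Let Assumptions \ref{as:basic} and \ref{as:second} hold, and let
$M\ge0$ and $R\ge e^{m^+(T+\tau)}B$. If $\Delta_kv\ge-M$ on $Q$ for all
$k$, then $|\Delta_kv|\le NM+N^*R$ on $Q$ for all $k$.
\end{lemma}

\begin{proof}
By \eqref{eq}, $\sum_ka^\alpha_k\Delta_kv\le(2d_1+3)K_3R$ for every
$\alpha$. Hence
$$
\sum_ka^\alpha_k(\Delta_kv+M)\le2d_1K_0M+(2d_1+3)K_3R .
$$
All terms on the left are nonnegative. Keep one of them and take the
supremum over $\alpha$.
\end{proof}

\emph{The choice of $w$.}
With $S_i$ the shift by $h\ell_i$, introduce
\begin{equation}\label{P}
P_{ij}=\delta_i\delta_j+\Delta_i+\Delta_j
=h^{-2}(S_iS_j+S_{-i}+S_{-j}-3).
\end{equation}
The shifts enter with positive coefficients. Yet these operators
recover all second differences, because
\begin{equation}\label{span}
P_{k,-k}=\Delta_k,\qquad \delta_i\delta_j=P_{ij}-P_{i,-i}-P_{j,-j}.
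\end{equation}
Let $w$ have the $n=4d_1^2+2d_1$ components $-P_{ij}v$ and $-K_3v_i$,
and let $M$ be their maximum over $\bar Q$. Write the right-hand side of
\eqref{est:second} as $N^*R$. Then $\xi,|v|,|v_i|\le R$ on $\bar Q$, and
$|v_{ij}|\le R$ on $\partial_2Q$.

Lemma \ref{lem:pure} and \eqref{span} give $v_{ij}\ge-NM^+-N^*R$ on $Q$.
The identity $v_{ij}=-S_iv_{-i,j}$ gives the matching upper bound on
$Q^o_2$. Thus
\begin{equation}\label{two}
|v_{ij}|\le NM^++N^*R\quad\text{on }\bar Q .
\end{equation}
Let $N_1^*$ exceed $(n+1)(3+K_3)$ and the finitely many constants $N^*$
occurring in \eqref{two} and below. By \eqref{two}, it suffices to show
that $M\ge N_1^*R$ implies $\lambda\le N$.

So assume that $M\ge N_1^*R$. Then $|v_{ij}|,|w|\le NM$ on $\bar Q$.
On $\partial_2Q$ the components of $w$ are at most
$(3+K_3)R\le M/(n+1)$. Lemma \ref{lem:main} with $K=N$ supplies a point
$z\in Q^o_2$, at which we work from now on. By \eqref{G} and \eqref{P},
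an $\alpha$ with $G^\alpha(z)$ close enough to zero satisfies
$P_{ij}G\le M$ and $K_3\delta_iG\le M$ for all $i,j$.
In view of \eqref{diff} and \eqref{crit}, it remains to bound
$K_3|E(\delta_i)|$ and $|E(P_{ij})|$ by $N(\Gamma+M)$.

\emph{The estimate of $E$.}
By \eqref{span}, the analogue of \eqref{good} is
\begin{equation}\label{good2}
(\sqrt{a_k}+h)\big(|\delta_{\pm k}v_{ij}|+K_3|\delta_{\pm k}v_i|\big)
\le N(\Gamma+M)\quad\text{for all }i,j,k .
\end{equation}
Together with \eqref{E}, \eqref{SD}, and
$|\delta_ia_k|\le N(\sqrt{a_k}+h)$, it gives
$$
K_3|E(\delta_i)|\le N(\Gamma+M)+N^*R .
$$

Now fix $P=P_{ij}$. We have $P=h^{-1}\sum_DD$, where $D$ runs through the
three operators $\delta_{-i}$, $\delta_{-j}$, and
$$
\delta_{h,\ell_i+\ell_j}=\delta_i+S_i\delta_j
=\delta_i+\delta_j+h\delta_i\delta_j .
$$
Consequently $P(\phi\psi)=\phi P\psi+\psi P\phi+\sum_D(D\phi)D\psi$, and
\begin{align*}
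E(P)={}&\sum_k(Pa_k)\Delta_kv+\sum_{k,D}(Da_k)D\Delta_kv
+\sum_{k,D}(Db_k)Dv_k\\
&+\sum_k(Pb_k)v_k-(Pc)v-\sum_D(Dc)Dv+\xi Pf .
\end{align*}
By Assumption \ref{as:second}, $|Pb_k|,|Pc|,|Pf|\le3K_3$, so the second
line is at most $N^*R$ in absolute value. Each sum in the first line is
at most $N(\Gamma+M)$ in absolute value, for the following reasons.

In the first sum, $|Pa_k|\le3K_0+3K_3\sqrt{a_k}$, while
$\Delta_kv=-\delta_kv_{-k}$ is controlled by \eqref{two} and
\eqref{good2}.

In the second, $|Da_k|\le N(\sqrt{a_k}+h)$. Since
$\delta_i\Delta_kv=-\delta_kv_{-k,i}$ and
$h\delta_i\delta_j\Delta_kv=(\delta_k+\delta_{-k})v_{ij}$, we can apply
\eqref{good2}.

In the third, $|Db_k|\le N$ and $|Dv_k|\le NM$.

As $N^*R\le M$, the required bounds follow. \qed

\section{Proof of Theorem \ref{th:const}}\label{sec:const}

For the first estimate, let $(s,y)$ run through the pairs $(h,\ell_k)$
and put $R=e^{m^+(T+\tau)}B_0$. For the second, add the pairs
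$(\eta,\pm l)$ and replace $B_0$ by $B_1$. Take $\nu\ge1$, and let $w$
have the components $-\Delta_{s,y}v$ and $-\nu\delta_{s,y}v$. Denote
their number by $n$ and their maximum over $\bar Q$ by $M$. Here $N$
denotes constants depending only on $d_1,K_0,K_3$.

Suppose that $M\ge(n+1)\nu^2R$. By Remark \ref{rem:part},
Lemma \ref{lem:main} applies in $Q^o_1$, with $K=1$ and with $\Gamma$
formed from the components $-\nu\delta_{s,y}v$. At the resulting point,
use \eqref{G} to choose $\alpha$ so that $\Delta_{s,y}G\le R$ and
$\delta_{s,y}G\le R$ for all pairs. Since $a_k$ does not depend on $x$,
\eqref{E} gives $|E(\delta_{s,y})|\le NR$. The product rule gives, for
$P=\Delta_{s,y}$,
$$
E(P)=\sum_k(Pb_k)v_k-(Pc)v+\xi Pf
+\sum_{D=\delta_{s,\pm y}}\Big[\sum_k(Db_k)\delta_kDv-(Dc)Dv\Big].
$$
As $|Db_k|\le K_3\sqrt{a_k}$, we get $|E(P)|\le N(\Gamma/\nu+R)$.
Also $\nu R\le M/\nu$, so \eqref{crit} holds with $\theta=N/\nu$.
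Hence $\lambda\le N/\nu$, which is false for a suitable
$\nu=\nu(\lambda,d_1,K_0,K_3)$.

For this $\nu$ we conclude that $\Delta_{s,y}v\ge-(n+1)\nu^2R$ on
$\bar Q$ for all pairs. This proves the second estimate of the theorem
and, by Lemma \ref{lem:pure}, the first. \qed

\section{Comments on the original statements}\label{sec:comments}

The hypotheses of Theorem 2.5 of \cite{Kr07} imply those of
Theorem \ref{th:first}. The conditions $a^\alpha_k\ge h_0(b^\alpha_k)^-$
and $h\le h_0$ imposed there give $a^\alpha_k\ge h(b^\alpha_k)^-$.
Assumption \ref{as:f} is the integrated form of the bounds on generalized
gradients in Assumption 2.4 of \cite{Kr07}. It follows from them by
mollification, since there $f^\alpha$ is continuous in $(p,\psi,x)$ and
$a^\alpha_k$ is continuous in $x$. Case (b) in Section \ref{sec:first}
is needed only because the boundary term in \eqref{est:first} does not
contain $\delta_{\eta,-l}u$. If that quantity is admitted, as in
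\cite{Kr05}, one adds the direction $-l$ and case (a) suffices.

The other three theorems differ from their printed counterparts in the
following respects.

(i) In Theorems \ref{th:quasi} and \ref{th:const} our constants may
depend on $K_0$, which is not listed in Theorems 2.9 and 2.14 of
\cite{Kr07}. The proofs there use it too: as a bound on $|\ell_k|$ in the
first case, and through Lemma 7.2 in the second.

(ii) Theorem \ref{th:second} does not need the structural
Assumption 2.9 of \cite{Kr07}, a form of which is also required in the
later interior estimates (see Assumption 1.2(ii) and Remark 1.1 of
\cite{Kr14}). In the form in which it is used in Section 7 of
\cite{Kr07}, that assumption gives
$\Lambda_0\subset\Lambda_0+\Lambda_0$, and then our $Q^o_2$ is the set
defined there. Our $\partial_2Q$ contains the terminal points
$\bar Q\setminus Q$. The printed definition omits them, but the proof of
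Theorem 6.1 of \cite{Kr07} treats them as points of $\partial_2Q$.

(iii) We always assume that $a^\alpha_k\ge h(b^\alpha_k)^-$ for the
actual step $h$, whereas Theorems 2.12 and 2.14 of \cite{Kr07} do not
repeat the restriction $h\le h_0$. For $h>h_0$ their estimates along the
mesh are immediate, since their constants may depend on $h_0$ and a
second difference is $h^{-1}$ times a sum or difference of two first
differences. We claim nothing about $\Delta_{\eta,l}u$ when
Assumption \ref{as:basic} fails.

\begin{thebibliography}{99}

\bibitem{DK} H. Dong and N.V. Krylov, \emph{Rate of convergence of
finite-difference approximations for degenerate linear parabolic
equations with $C^1$ and $C^2$ coefficients}, Electron. J. Differential
Equations 2005, No. 102, 1--25.

\bibitem{GK} I. Gy\"ongy and N.V. Krylov, \emph{First derivatives
estimates for finite-difference schemes}, arXiv:0802.1180.

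\bibitem{GS} I. Gy\"ongy and D. \v{S}i\v{s}ka, \emph{On
finite-difference approximations for normalized Bellman equations},
arXiv:math/0610855.

\bibitem{Kr97} N.V. Krylov, \emph{On the rate of convergence of
finite-difference approximations for Bellman's equations}, Algebra i
Analiz 9 (1997), no. 3, 245--256; St. Petersburg Math. J. 9 (1998),
639--650.

\bibitem{Kr05} N.V. Krylov, \emph{The rate of convergence of
finite-difference approximations for Bellman equations with Lipschitz
coefficients}, Appl. Math. Optim. 52 (2005), 365--399;
arXiv:math/0411248.

\bibitem{Kr07} N.V. Krylov, \emph{A priori estimates of smoothness of
solutions to difference Bellman equations with linear and quasi-linear
operators}, Math. Comp. 76 (2007), 669--698; arXiv:math/0611112.

\bibitem{Kr12} N.V. Krylov, \emph{Interior estimates for the first-order
differences for finite-difference approximations for elliptic Bellman's
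equations}, Appl. Math. Optim. 65 (2012), 349--370.

\bibitem{Kr13} N.V. Krylov, \emph{Interior estimates for second-order
differences of solutions of finite-difference elliptic Bellman's
equations}, Math. Comp. 82 (2013), 1463--1487.

\bibitem{Kr14} N.V. Krylov, \emph{Rate of convergence of difference
approximations for uniformly nondegenerate elliptic Bellman's
equations}, arXiv:1203.2905.

\bibitem{We} H.F. Weinberger, \emph{Invariant sets for weakly coupled
parabolic and elliptic systems}, Rend. Mat. (6) 8 (1975), 295--310.

\end{thebibliography}

\end{document}
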